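# Minimax Regret against Stationary Policies in Markov Decision Processes with Adversarially Chosen Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret against the class of all stationary policies when an adversary picks the transition probabilities and losses of a Markov decision process in every round, subject to uniform mixing, and then reveals them. With $S\ge2$ states, $A\ge2$ actions, mixing time $H$ and $T$ rounds, the regret is $\min\{T,\sqrt{HTD}\}$ up to universal constants, where
$$D=SH\log\Big(1+\frac AH\Big)+S^2A\log\Big(1+\frac{\log(1+H/A)}{S}\Big).$$
The previous bound was $O(H^2\sqrt{TSA\log(AT)})$. The new rate has three regimes. In the slowest-mixing one, it is essentially linear in the number of states and contains an iterated logarithm of the mixing time. The lower bound uses transition sequences that run small-memory statistical tests on the randomization of a policy. The matching algorithm is not computationally efficient.

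## 1 Notation

The state space $\mathcal X$ has $S\ge2$ elements and the action space $\mathcal A$ has $A\ge 2$ elements. A stationary policy $\pi$ assigns a distribution $\pi(\cdot|x)$ on actions to each state, and $\Pi$ is the set of all such policies. A model $m$ assigns a distribution $m(\cdot|x,a)$ on states to each state-action pair. Together they give a transition matrix $P(\pi,m)$. A loss function is a map $\ell:\mathcal X\times\mathcal A\to[0,1]$, and $\ell(x,\pi)=\sum_a\pi(a|x)\ell(x,a)$.

We write $\mathrm{TV}$ for total variation distance, $\mathrm{Ent}$ for Shannon entropy, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ stand for positive universal constants that may change from line to line.

## 2 Introduction

A learner controls a Markov decision process (MDP) for $T$ rounds, starting from a known state $x_1$. An adversary fixes models $m_1,\dots,m_T$ and losses $\ell_1,\dots,\ell_T$ in advance. In round $t$ the learner picks a policy $\pi_t$, plays $a_t\sim\pi_t(\cdot|x_t)$, pays $\ell_t(x_t,a_t)$ and moves to $x_{t+1}\sim m_t(\cdot|x_t,a_t)$. It then sees $m_t$ and $\ell_t$. Every model has mixing time at most $\tau$, and we put $H=\lceil\tau\rceil$. The learner competes with the best stationary policy in hindsight.

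Abbasi-Yadkori, Bartlett and Szepesvári (2013) run a rarely switching experts algorithm on a cover of $\Pi$ and obtain regret $O(H^2\sqrt{TSA\log(AT)})$. We ask how far this bound can be improved, and we answer for all values of the four parameters. Up to universal constants, the minimax regret is the smaller of $T$ and the following quantity.

| Range | Regret |
|---|---|
| $H\le A$ | $H\sqrt{TS\log(1+A/H)}$ |
| $A\le H\le Ae^{S}$ | $\sqrt{HTSA\log(1+H/A)}$ |
| $H\ge Ae^{S}$ | $S\sqrt{HTA\log\big(1+\frac1S\log(H/A)\big)}$ |

The factor $\log T$ is therefore never needed. For large $T$, the factor $\sqrt A$ is needed while $A\le H$, after which the dependence on $A$ becomes logarithmic. Even with two states and two actions, the regret for large $H$ and $T$ is of order $\sqrt{HT\log\log H}$.

These effects arise because the best stationary policy may be randomized. Before the chain mixes, the adversary can make a policy draw about $H$ actions at one state, and can process them using the other states as memory. The regret is governed by how much such a computation can reveal about the policy.

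Even-Dar, Kakade and Mansour (2009) treat a fixed, known model, for which the regret does not grow with $S$. Bhatia and Sridharan (2020) bound the regret in general problems with dynamics through sequential complexities and stability terms.

Schlisselberg, Lancewicki and Mansour (2026) prove the closest lower bound that we know. For $K$ episodes of length $h$ with adversarial transitions and full information, they show that the regret against Markov policies is of order $\sqrt{h^3SK\log A}$. Their comparator uses each decision rule once per episode, so it can be taken deterministic, and the regimes above do not arise. Wang, Ji, Shi and Zou (2026) study the episodic problem with bandit feedback and history-dependent comparators.

Brody and Verbin (2010), Steinberger (2013), Cohen, Ganor and Raz (2014), and Braverman, Garg and Zamir (2021) study the *coin problem*, which asks how small a bias can be detected with $w$ memory states and $n$ flips. Steinberger shows that the reciprocal of this bias is at most $O(\log n)^{w-2}$. Our third regime comes from this phenomenon. We need a version of the bound with $(\log n)/w$ in place of $\log n$, which we prove in Section 5.3.

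## 3 Online MDP Problems

Let $\mu_t^\pi$ be the distribution of the state in round $t$ when $\pi$ is followed from the start, and let $c_t(\pi)=\sum_x\mu_t^\pi(x)\ell_t(x,\pi)$. The expected regret with respect to $\pi$ is
$$R_T(\pi)=\mathbb E\sum_{t=1}^T\ell_t(x_t,a_t)-\sum_{t=1}^Tc_t(\pi).$$
We use the mixing condition of Abbasi-Yadkori et al. (2013). Fix $\tau>0$ and let $\gamma=e^{-1/\tau}$.

**Assumption A1 (Uniform Mixing).** Each model $m$ played by the adversary satisfies
$$\mathrm{TV}\big(\mu P(\pi,m),\mu'P(\pi,m)\big)\le\gamma\,\mathrm{TV}(\mu,\mu')$$
for all deterministic $\pi$ and all distributions $\mu,\mu'$.

By convexity, the inequality extends to randomized policies. Note that $\gamma^H\le1/e$ and $1/(1-\gamma)\le1+\tau\le2H$.

The minimax regret $R_T^*$ is the infimum, over possibly randomized algorithms that know $S,A,\tau,T$, of the supremum of $R_T(\pi)$ over $\pi\in\Pi$ and over sequences satisfying A1. For $n>0$ define
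$$L(n)=\log(1+n/A),\qquad D(n)=Sn\log(1+A/n)+S^2A\log\big(1+L(n)/S\big).$$
The function $D$ is increasing and concave, and it tends to $0$ at $0$.

**Theorem 1.** *For all $S,A\ge2$, $\tau>0$ and $T\ge1$,*
$$c\min\big\{T,\sqrt{HT\,D(H)}\big\}\le R_T^*\le C\min\big\{T,\sqrt{HT\,D(H)}\big\}.$$

Both halves of the proof use the following notion. A *test* of length $n$ consists of an initial distribution $\mu$, models $m_1,\dots,m_n$ that need not mix, and acceptance probabilities $v\in[0,1]^{\mathcal X}$. We identify it with the function
$$f(\pi)=\mu P(\pi,m_1)\cdots P(\pi,m_n)v .$$
A test can be lengthened with identity models. A random move that ignores the action costs no time, because it can be merged into the preceding model or into $\mu$.

## 4 The Lower Bound

We say that tests of length $n$ *shatter to depth $d$* if the following objects exist:

- a test $f_\sigma$ of length $n$ and a number $s_\sigma$ for every sign sequence $\sigma$ of length less than $d$;
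- a policy $\pi_\sigma$ for every $\sigma\in\{\pm1\}^d$, such that
$$\sigma_j\big(f_{\sigma_{<j}}(\pi_\sigma)-s_{\sigma_{<j}}\big)\ge 1/8\qquad(j=1,\dots,d).$$

This is sequential fat-shattering (Rakhlin, Sridharan and Tewari, 2015). Shattering to depth $d$ implies shattering to every smaller depth.

### 4.1 From Tests to Regret

We adapt the block argument of Ben-David, Pál and Shalev-Shwartz (2009).

**Lemma 2.** *(i) If tests of length $n$ shatter to depth $d\ge1$, where $1\le n\le\tau/32$ and $2n+1\le T$, then $R_T^*\ge c\min\{T,\sqrt{nTd}\}$.*

*(ii) For all $\tau$ and $T$, $R_T^*\ge c\min\{T,\sqrt{TS\log A}\}$.*

*Proof.* (i) Call two of the states $+$ and $-$. Given a test $f$ and a sign $\xi$, we define an episode of $2n+1$ rounds. Its first model sends every state-action pair to the initial distribution of the test. The next $n$ models run the test, ending in $+$ on acceptance and in $-$ otherwise. The last $n$ models are the identity. The loss is $\frac12-\frac\xi2\mathbb I\{x=+\}$ in the last $n$ rounds and $\frac12$ before them.

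To enforce A1, we replace each model by one that follows it with probability $\gamma$ and otherwise resets to $x_1$. The first model still erases the past. So the expected loss of $\pi$ in the episode is
$$\frac{2n+1}2-\frac{\xi n}2\tilde f(\pi),$$
where the function $\tilde f$ depends only on the test. A reset occurs in the first $2n$ transitions with probability at most $2n/\tau\le1/16$. Hence $|\tilde f-f|\le1/16$.

Let $K=\lfloor T/(2n+1)\rfloor$, $d'=\min\{d,K\}$ and $r=\lfloor K/d'\rfloor$. The adversary plays $d'$ stages of $r$ episodes each, with independent uniform signs. Stage $j$ uses the test $f_{\sigma_{<j}}$. Let $\Xi_j$ be the sum of its $r$ signs, and let $\sigma_j$ be the sign of $\Xi_j$, with ties broken to $+1$. Unused rounds have loss $\frac12$ and reset to $x_1$. The whole sequence can be drawn before the game starts.

The sign of an episode is hidden until its last $n$ rounds, and in those rounds actions do not affect the state. The learner's states in those rounds are therefore independent of the sign, and its expected total loss is $T/2$.

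Since $\Xi_j$ is centered and independent of $\sigma_{<j}$, the regret against $\pi_\sigma$, averaged over the signs, is
$$\frac n2\sum_{j=1}^{d'}\mathbb E\Big[\Xi_j\big(\tilde f_{\sigma_{<j}}(\pi_\sigma)-s_{\sigma_{<j}}\big)\Big]\ge\frac{nd'}{32}\,\mathbb E|\Xi_1|\ge\frac n{64}\sqrt{d'K}.$$
The last step uses Khintchine's inequality $\mathbb E|\Xi_1|\ge\sqrt{r/2}$ and $r\ge K/(2d')$. As $K\ge T/(6n)$, the claim follows.

(ii) Label the actions by strings of $b=\lfloor\log_2A\rfloor$ bits, using every string. For a state $x$ and a position $i$, take an episode of two rounds whose models send everything to $x$. These models satisfy A1 for every $\tau$. The first loss is $\frac12$, and the second is $\frac12-\frac\xi2\cdot(\text{bit }i\text{ of the action})$.

The learner acts before it sees $\xi$, and deterministic policies realize all patterns of the $Sb$ bits. So the computation above applies with $n=1$ and $d=Sb$. If $T=1$, keep only the second round, with $x=x_1$. ∎

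### 4.2 Constructing the Tests

**Lemma 3.** *For every integer $n\ge1$, tests of length $n$ shatter to depth at least $\max\{1,cD(n)\}$.*

*Proof.* It suffices to match each of the two terms of $D(n)$ separately. Let $k=\lfloor A/2\rfloor$.

**Reading the support.** Let $r=\min\{n,k\}$ and $b=\lfloor\log_2(A/r)\rfloor\ge1$. Form $r$ disjoint groups of $2^b$ actions, and label the members of each group by $b$-bit strings. Consider the policies that, at each state, are uniform on $r$ actions, one from each group. Such a policy is described by $Srb$ free bits.

To read a bit at state $x$, hold the chain at $x$ for $r$ steps. Move it permanently to an accepting state $y\ne x$ if it plays an action from the relevant group whose label has a $1$ in the relevant position. This test has value $0$ if the bit is $0$, and value at least $1-1/e$ otherwise. We obtain depth $Srb$.

This depth is at least $cSn\log(1+A/n)$. That is immediate for $n\le k$, and for $n>k$ it follows from $n\log(1+A/n)\le A\le3k$.

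The second term of $D(n)$ is at most $Sn$, so it is also matched when $n\le256k$. From now on assume $n>256k$, and put $\lambda=\lfloor\log_4(n/k)\rfloor\ge4$. Then $L(n)\le2\lambda$.

**Turning a policy into coins.** Form $k$ disjoint pairs of actions $(a_i,a_i')$. Consider the policies that give each pair mass $1/k$ at every state. To flip the coin $(x,i)$, hold the chain at $x$ for $k$ steps, and move it permanently to a state $y\neq x$, meaning heads, if it plays $a_i$. The heads probability is
$$p_{x,i}=1-\big(1-\pi(a_i|x)\big)^k.$$
These $Sk$ numbers can be set independently to any values in $[0,1/2]$.

Suppose we have $2^b$ candidate values in $[0,1/2]$ with the following property. For each cut between consecutive candidates, there is a test of length $n$, using a single coin, whose values above the cut exceed its values below the cut by at least $1/4$. Running binary search on one coin after another then shatters to depth $Skb$. It remains to achieve
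$$b\ge cS\log(1+2\lambda/S).\tag{1}$$

**The case $S<10$.** Take candidates among $4^{-1},\dots,4^{-\lambda}$. Flip the coin $4^j$ times and accept if any flip is heads. This needs only the states $x,y$ and takes $4^jk\le n$ steps. The value is at least $1-1/e$ for $p\ge4^{-j}$ and at most $1/4$ for $p\le4^{-j-1}$. Thus $b=\lfloor\log_2\lambda\rfloor$ is achievable, which gives (1).

**The case $S\ge10$.** We amplify recursively, an idea that goes back to Valiant (1984) and is standard for the coin problem. Put
$$g=\min\big\{\lfloor(S-2)/8\rfloor,\lfloor\lambda/4\rfloor\big\},\qquad r=\lfloor\lambda/g\rfloor\ge4,\qquad b=\lfloor g\log_2(r/2)\rfloor .$$
The candidates are $i/2^{b+1}$ for $0\le i<2^b$. Let $p_0$ be the midpoint of a cut. Say that a coin has bias $u$ if its heads probability is $(1+u)/2$.

The level-$0$ coin flips the given coin and then, with probability $1/2$, replaces the result by a flip with heads probability $1-p_0$. Its bias is $u_0=p-p_0$, so $|u_0|\ge2^{-b-2}$.

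The level-$j$ coin makes $2^r$ runs of $r$ flips of the level-$(j-1)$ coin. It returns the common outcome of the first unanimous run, or a fair flip if there is none. A run is unanimous with some probability $\theta\ge2^{1-r}$, and
$$u_j=\big(1-(1-\theta)^{2^r}\big)\tanh\big(r\operatorname{artanh}u_{j-1}\big).$$
The sign is preserved, and
$$|u_j|\ge(1-e^{-2})\tanh(r|u_{j-1}|)\ge\tfrac12\min\{1,r|u_{j-1}|\}.$$
Hence $|u_g|\ge\min\{1/2,(r/2)^g|u_0|\}\ge1/4$. The level-$g$ coin shows heads with probability at least $5/8$ above the cut and at most $3/8$ below it.

We must still implement this coin. The policy is sampled only at $x$, and a chain that visits $x$ forgets where it came from. We therefore let the time of the visit carry that information. We show by induction that the level-$j$ coin can be run on a set of $2+8j$ states in a fixed number of steps, at most $4^{rj}k$. It starts at $x$, ends at $y$ for heads or $x$ for tails, and leaves all states outside the set fixed. This is clear for $j=0$.

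Between flips, level $j$ has two finished memory values and three active ones. The active values say that the current run is all heads, all tails, or mixed or empty. We use eight new states: the two finished values, and a "before" and an "after" copy of each active value.

One flip consists of three turns, one for each active value. In a turn, we move the "before" copy of that value to $x$, run the level-$(j-1)$ coin, and move $x$ and $y$ to the appropriate "after" or finished states. A chain at any other new state waits there. After the three turns, we move the "after" copies to the "before" copies.

The initial move out of $x$ and the final move into $\{x,y\}$ cost no time. So the running time is multiplied by $3r2^r\le4^r$, which completes the induction. The level-$g$ coin needs $2+8g\le S$ states and at most $4^{rg}k\le n$ steps.

Finally we check (1). If $g=\lfloor\lambda/4\rfloor$, then $b\ge g\ge\lambda/8$, while $S\log(1+2\lambda/S)\le2\lambda$. Otherwise $S/17\le g\le S$ and $1+2\lambda/S\le2r+3\le(r/2)^4$. In both cases (1) follows. ∎

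*Proof of the lower bound in Theorem 1.* Let $n=\min\{\lfloor\tau/32\rfloor,\lfloor(T-1)/2\rfloor\}$.

- If $n=0$, then either $T\le2$, or $H\le32$ and $D(H)\le CS\log A$. Lemma 2(ii) suffices.
- If $n=\lfloor(T-1)/2\rfloor\ge1$, then $n\ge T/4$. Lemma 2(i) with $d=1$ gives $R_T^*\ge cT$.
- Otherwise $H/64\le n\le H$, and concavity gives $D(n)\ge D(H)/64$. Lemmas 2(i) and 3 give the result. ∎

## 5 The Upper Bound

### 5.1 A Full Information Algorithm

In place of a cover of $\Pi$, we use short random descriptions of policies. Let $\mathcal F$ be the set of all functions $c_t:\Pi\to[0,1]$ that can arise under A1, for any $t\ge1$ and any losses.

A *code* is a map $\phi$ from $\Pi$ to distributions on a finite set $Z$. A *chain of codes* consists of codes $\phi_k$ on sets $Z_k$ and positive numbers $\epsilon_k$ and $h_k\ge\log|Z_k|$. We require that for every $f\in\mathcal F$ there are functions $g_k:Z_k\to\mathbb R$ with
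$$f(\pi)=\sum_k\langle\phi_k(\pi),g_k\rangle,\qquad\langle\phi_k(\pi),g_k^2\rangle\le\epsilon_k^2\qquad\text{for all }\pi.\tag{2}$$
The *cost* of the chain is $\Gamma=\sum_k\epsilon_k\sqrt{h_k}$, which we assume is finite. This is a randomized form of chaining, whose use in online learning goes back to Cesa-Bianchi and Lugosi (1999).

Choose a finite set $\Pi_0$ such that every policy is within total variation $1/T^2$, at all states, of some member of $\Pi_0$. By coupling, the total expected losses of these two policies differ by at most $1$. For a distribution $q$ on $\Pi_0$, let $q\phi_k=\sum_\pi q(\pi)\phi_k(\pi)$ and
$$\Psi(q)=-\sum_k\frac{\epsilon_k}{\sqrt{h_k}}\,\mathrm{Ent}(q\phi_k).$$
This function is continuous and takes values in $[-\Gamma,0]$.

The algorithm, shown in Figure 1, follows the regularized leader. It converts a slowly changing state-action distribution into a policy, as Dick, György and Szepesvári (2014) do for a fixed model.

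> Set $\eta=(6HT)^{-1/2}$. For $t=1,\dots,T$:
>
> 1. Let $q_t$ minimize $\Phi_t(q)=\eta\sum_{s<t}\langle q,c_s\rangle+\Psi(q)$ over distributions on $\Pi_0$.
> 2. Let $\bar\mu_t=\sum_\pi q_t(\pi)\mu_t^\pi$.
> 3. Play $\pi_t(a|x)=\sum_\pi q_t(\pi)\mu_t^\pi(x)\pi(a|x)/\bar\mu_t(x)$, using the uniform distribution where $\bar\mu_t(x)=0$.
> 4. Observe $m_t$ and $\ell_t$.
>
> **Figure 1:** The Coded Leader Algorithm

### 5.2 Analysis of the Coded Leader Algorithm

**Theorem 4.** *Given a chain of codes of cost $\Gamma$, the algorithm satisfies $R_T(\pi)\le5\Gamma\sqrt{HT}+1$ for every $\pi\in\Pi$.*

Following Abbasi-Yadkori et al. (2013), we write $R_T(\pi)=B_T+C_T(\pi)$, where
$$B_T=\mathbb E\sum_t\ell_t(x_t,a_t)-\sum_t\langle q_t,c_t\rangle,\qquad C_T(\pi)=\sum_t\langle q_t,c_t\rangle-\sum_tc_t(\pi).$$
Both terms are controlled by the movement of $q_t$ in the seminorm $\|z\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle z,f\rangle|$.

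**Lemma 5.** *For every $t$, $\|q_t-q_{t+1}\|_{\mathcal F}\le2\eta\Gamma$.*

*Proof.* Fix $k$. Let $p=q_t\phi_k$, $p'=q_{t+1}\phi_k$ and $\bar p=(p+p')/2$. The inequality $(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$ gives
$$J_k:=\mathrm{Ent}(\bar p)-\tfrac12\mathrm{Ent}(p)-\tfrac12\mathrm{Ent}(p')\ge\frac18\sum_{z:\,\bar p(z)>0}\frac{(p(z)-p'(z))^2}{\bar p(z)}.$$
By (2) and Cauchy–Schwarz, $|\langle p-p',g_k\rangle|\le\epsilon_k\sqrt{8J_k}$. Put $J=\sum_k\epsilon_kJ_k/\sqrt{h_k}$. A second application of Cauchy–Schwarz gives
$$\|q_t-q_{t+1}\|_{\mathcal F}^2\le8\Gamma J.$$
Comparing each minimizer with the midpoint of $q_t$ and $q_{t+1}$ shows that
$$\Phi_t(q_{t+1})-\Phi_t(q_t)\ge2J,\qquad\Phi_{t+1}(q_t)-\Phi_{t+1}(q_{t+1})\ge2J.$$
Adding these, $4J\le\eta\langle q_t-q_{t+1},c_t\rangle\le\eta\|q_t-q_{t+1}\|_{\mathcal F}$. The lemma follows. ∎

*Proof of Theorem 4.* Let $\pi\in\Pi_0$. The be-the-leader inequality (Cesa-Bianchi and Lugosi, 2006, Lemma 3.1), with $\Psi/\eta$ as an initial loss, gives $\sum_t\big(\langle q_{t+1},c_t\rangle-c_t(\pi)\big)\le\Gamma/\eta$. By Lemma 5,
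$$C_T(\pi)\le\Gamma/\eta+2\eta\Gamma T.$$

Let $u_t$ be the distribution of $x_t$. The policies $\pi_t$ depend only on the adversary's sequence, so $u_{t+1}=u_tP(\pi_t,m_t)$. By construction, $\bar\mu_tP(\pi_t,m_t)=\sum_\pi q_t(\pi)\mu_{t+1}^\pi$. For each set $U$ of states, the function $\pi\mapsto\mu_{t+1}^\pi(U)$ belongs to $\mathcal F$. So A1 and Lemma 5 give
$$\mathrm{TV}(u_{t+1},\bar\mu_{t+1})\le\gamma\,\mathrm{TV}(u_t,\bar\mu_t)+2\eta\Gamma .$$
Since $u_1=\bar\mu_1$, we get $\mathrm{TV}(u_t,\bar\mu_t)\le4\eta\Gamma H$ for all $t$. Therefore
$$B_T=\sum_t\sum_x\big(u_t(x)-\bar\mu_t(x)\big)\ell_t(x,\pi_t)\le4\eta\Gamma HT.$$
Altogether, $R_T(\pi)\le\Gamma/\eta+6\eta\Gamma HT\le5\Gamma\sqrt{HT}$. Passing from $\Pi_0$ to $\Pi$ adds at most $1$. ∎

It remains to construct a chain with $\Gamma^2\le CD(H)$. From now on, write $L=L(H)$. The next lemma suffices when $L\le S$.

**Lemma 6.** *There is a chain of codes with $\Gamma^2\le C\big(SH\log(1+A/H)+SAL\big)$.*

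*Proof.* Draw deterministic policies $\sigma_0,\sigma_1,\dots$ by sampling all the actions $\sigma_i(x)\sim\pi(\cdot|x)$ independently. The code $\phi_k$ records, for each $x$, the histogram of $\sigma_0(x),\dots,\sigma_{kH}(x)$.

The function $\psi(n)=n\log(1+A/n)+A\log(1+n/A)$ is increasing and concave, vanishes at $0$, and bounds $\log\binom{n+A}A$. We may therefore take $h_k=2kS\psi(H)$.

Let $f=c_t\in\mathcal F$. Place the chain at $x_1$ in round $\max\{1,t-kH\}$, and use $\sigma_{t-s}$ in round $s$. Let $F_k$ be the resulting expected loss in round $t$, given the $\sigma_i$, and set $F_0=0$. Then $F_k$ depends only on $\sigma_0,\dots,\sigma_{kH}$, and $\mathbb EF_k=f(\pi)$ for all large $k$.

For $k\ge2$, the chains defining $F_k$ and $F_{k-1}$ either coincide or share their last $(k-1)H$ transition matrices. So $|F_k-F_{k-1}|\le e^{1-k}$ by A1. This bound also holds for $k=1$.

Given the histograms, the samples at each state are in uniformly random order, whatever $\pi$ is. Hence $g_k=\mathbb E[F_k-F_{k-1}\mid\text{histograms}]$ does not depend on $\pi$, and (2) holds with $\epsilon_k=e^{1-k}$. Summing over $k$ gives $\Gamma^2\le CS\psi(H)$. ∎

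### 5.3 Bounding the Sensitivity of a Chain with Few States

When $L>S$, we must use the fact that a test has little memory. We first work with fair bits.

A *branching program* of width $w$ and length $N$ has a start state $X_0\in[w]$, maps $f_t^0,f_t^1:[w]\to[w]$, and an output function $v:[w]\to[0,1]$. On independent fair bits $b_1,\dots,b_N$, it moves by $X_t=f_t^{b_t}(X_{t-1})$. Put
$$F=v(X_N),\qquad M_t=\mathbb E[F\mid b_{\le t}],\qquad\Delta_t=M_t-M_{t-1}.$$

The collision and restriction steps in the next proof follow Brody and Verbin (2010) and Steinberger (2013). Using an exponent slightly above $1$ makes the loss at each step of the induction independent of $N$.

**Lemma 7.** *For $0<\alpha\le1$, every such program satisfies $\sum_t\mathbb E|\Delta_t|^{1+\alpha}\le(9/\alpha)^{2w}$. Consequently,*
$$\sum_t\mathbb E|\Delta_t|\le\Big(15\Big(1+\frac{\log N}w\Big)\Big)^{2w}.$$

*Proof.* Let $p=1+\alpha$. Let $K_w$ be the supremum of $I=\sum_t\mathbb E|\Delta_t|^p$ over programs of width $w$ and any length. Clearly $K_1=0$. Fix a program of width $w\ge2$.

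**Collisions.** Exchanging $f_t^0(x)$ with $f_t^1(x)$ does not change $I$, so we can arrange that $f_t^0\le f_t^1$ pointwise. A layer with $f_t^0=f_t^1$ contributes nothing, and can be absorbed into the previous layer or the start state. Repeating these operations, we may assume that $f_t^0\le f_t^1$ and $f_t^0\ne f_t^1$ for all $t$. Two pointwise ordered permutations are equal, so at most one map in each layer is injective.

Let $h=\lceil16/\alpha^2\rceil$. Then $h+1\le18/\alpha^2$ and $(h+1)2^{-h\alpha/2}\le1/2$. For $t\le N-h$, let $G_t$ be the event that some map $f_s^{b_s}$ with $t<s\le t+h$ is not injective. For larger $t$, let $G_t$ be the sure event. In both cases $G_t$ is independent of $b_{\le t}$, and $\mathbb P(G_t^c)\le2^{-h}$.

Let $\partial_t$ be the operator that subtracts from a function its average over $b_t$. It equals half the difference between the function and its copy with $b_t$ flipped, so it is a contraction on $L^p$. Split $\Delta_t=\mathbb E[\partial_tF\mid b_{\le t}]$ as $U_t+W_t$, where
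$$U_t=\mathbb E[\mathbb I_{G_t}\partial_tF\mid b_{\le t}],\qquad W_t=\mathbb E[\mathbb I_{G_t^c}\partial_tF\mid b_{\le t}].$$

**Bounding $W_t$.** For $t>N-h$ we have $W_t=0$. For the other $t$,
$$W_t=\mathbb E\big[\mathbb I_{G_t^c}\,\partial_t(M_{t+h}-M_{t-1})\mid b_{\le t}\big].$$
Hölder's inequality gives $\|W_t\|_p\le2^{-h\alpha/p}\sum_{s=t}^{t+h}\|\Delta_s\|_p$. By Minkowski's inequality,
$$\Big(\sum_t\|W_t\|_p^p\Big)^{1/p}\le(h+1)2^{-h\alpha/2}I^{1/p}\le\tfrac12I^{1/p}.\tag{3}$$

**Bounding $U_t$.** Let $J$ be the set of times in one residue class modulo $h+1$. Let $J'=\{t_1<\dots<t_r\}$ consist of those $t\in J$ for which $G_t$ holds. The set $J'$ is determined by the bits outside $J$. Condition on those bits, and then on the bits in $J\setminus J'$. The bits in $J'$ remain independent and fair. Let $\Delta'_t$, for $t\in J'$, be the martingale increments of $F$ under this conditioning.

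For $i<r$, a fixed non-injective map is applied strictly between times $t_i$ and $t_{i+1}$. So $X_{t_{i+1}-1}$ takes at most $w-1$ values. The first $r-1$ free bits thus drive a program of width $w-1$, whose output is the conditional expectation of $F$. The last free bit contributes at most $1$. Hence
$$\mathbb E\sum_{t\in J'}|\Delta_t'|^p\le K_{w-1}+1.$$
For $t\in J$, the tower property gives $U_t=\mathbb E[\mathbb I_{G_t}\Delta_t'\mid b_{\le t}]$. Applying Jensen's inequality and summing over residue classes, we obtain
$$\sum_t\|U_t\|_p^p\le(h+1)(K_{w-1}+1).\tag{4}$$

By (3) and (4), $I\le2^p(h+1)(K_{w-1}+1)$. Thus $K_w+1\le73\alpha^{-2}(K_{w-1}+1)$, which proves the first claim.

By Hölder's inequality, $\sum_t\mathbb E|\Delta_t|\le N^\alpha(9/\alpha)^{2w}$. The choice $\alpha=w/(w+\log N)$ makes $N^\alpha\le e^w$ and gives the second claim. ∎

**Lemma 8.** *For each $n\ge1$ there is $\Lambda\ge1$ with $\log\Lambda\le CS\log(2+(\log n)/S)$ and the following property. Let $P_t,P_t'$ be stochastic $S\times S$ matrices with $|P_t-P_t'|\le\beta(P_t+P_t')+\delta$ entrywise, where $0\le\beta\le1/4$ and $\delta\ge0$. Then for every $v\in[0,1]^{\mathcal X}$ and every $x$,*
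$$\big|(P_1\cdots P_nv)(x)-(P_1'\cdots P_n'v)(x)\big|\le3\beta\Lambda+2\delta nS.$$

*Proof.* Take any Markov chain $(X_t)$ started at $x$, with transition matrices $Q_1,\dots,Q_n$, and put $V_t=Q_{t+1}\cdots Q_nv$. We first show that, for a suitable $\Lambda$,
$$\sum_{t=1}^n\mathbb E\big|V_t(X_t)-V_{t-1}(X_{t-1})\big|\le\Lambda.\tag{5}$$
Let $r=\lceil\log_2(3n^2S)\rceil$. Round the cumulative sums of each row down to multiples of $2^{-r}$. Each row moves by at most $S2^{-r}$ in total variation. Each $V_t$, and the law of the path, then move by at most $nS2^{-r}$. So the left side of (5) changes by at most $3n^2S2^{-r}\le1$.

The rounded chain can be simulated by a branching program of width $3S$ and length $N=nSr$. To simulate one transition, treat the $S$ source states in turn, giving each of them $r$ bits. Read these bits as the binary digits of a number in $[0,1)$, and compare that number with the cumulative sums of the row. At each depth, at most $S-1$ dyadic intervals leave the destination undecided. The program stores a waiting source, an undecided interval, or a destination.

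After $t$ simulated transitions, the program's martingale equals $V_t(X_t)$ for the rounded chain. Lemma 7 and the triangle inequality give (5) with
$$\Lambda=1+\Big(15\Big(1+\frac{\log N}{3S}\Big)\Big)^{6S}.$$
Since $\log N\le C(\log n+S)$, this $\Lambda$ has the required size.

Now take $Q_t=(1-\theta)P_t+\theta P_t'$ for $\theta\in[0,1]$. The hypothesis implies
$$|P_t-P_t'|\le3\beta\min\{P_t,P_t'\}+2\delta\le3\beta Q_t+2\delta.$$
The rows of $P_t'-P_t$ sum to zero, so
$$\frac{d}{d\theta}V_0(x)=\sum_t\sum_{y,z}\mathbb P(X_{t-1}=y)\,(P_t'-P_t)(y,z)\,\big(V_t(z)-V_{t-1}(y)\big).$$
By (5), this is at most $3\beta\Lambda+2\delta nS$ in absolute value. Integrating over $\theta$ finishes the proof. ∎

### 5.4 Codes for Slowly Mixing Models

Applying Lemma 8 to single steps would produce $\log H$, whereas Theorem 1 has $\log(H/A)$. We therefore apply it to blocks of $A$ steps. This requires a short code from which the transition probabilities of any block can be estimated with small *relative* error.

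The next lemma provides such estimates. Its proof adapts the hypercontractive proof of the level-$k$ inequalities (O'Donnell, 2014, Chapter 9) to Poisson variables. We use the following fact (Rio, 2009, Proposition 2.1): if $q\ge2$, $X,Y\in L^q$ and $\mathbb E[Y|X]=0$, then
$$\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2.\tag{6}$$

**Lemma 9.** *Let $q\ge2$ be an even integer and let $0<\beta\le1$. Put $\delta=e^{-q}$ and $\rho=(\beta/(140q^4))^2$. Let $(N_j,Y_j)$ be finitely many independent pairs, with $N_j\sim\mathrm{Poisson}(\nu_j/\rho_j)$ and $Y_j\mid N_j\sim\mathrm{Binomial}(N_j,\rho_j)$. Suppose that each $j$ satisfies $\rho_j\le\rho\min\{1,\nu_j\}$ or $\rho_j\le\delta^3$. If $F(Y)\in[0,1]$ has mean $\mu$, then*
$$\mathbb P\Big(\big|\mathbb E[F(Y)\mid N]-\mu\big|>\beta\mu+2\delta\Big)\le2\delta.$$

*Proof.* Discard the coordinates with $\nu_j=0$. Note that $Y_j\sim\mathrm{Poisson}(\nu_j)$. The Charlier polynomials $\chi_k(\cdot\,;\nu)$, defined by
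$$\sum_{k\ge0}\frac{(s\sqrt\nu)^k}{\sqrt{k!}}\chi_k(y;\nu)=(1+s)^ye^{-s\nu},$$
form an orthonormal basis for the $\mathrm{Poisson}(\nu)$ law. Since $\mathbb E[(1+s)^{Y_j}\mid N_j]=(1+\rho_js)^{N_j}$, comparing coefficients gives
$$\mathbb E[\chi_k(Y_j;\nu_j)\mid N_j]=\rho_j^{k/2}\chi_k(N_j;\nu_j/\rho_j).\tag{7}$$
For a multi-index $\kappa$, let $\chi_\kappa(Y)$ and $\chi_\kappa(N)$ be the corresponding products, each with its own Poisson means. Write $\omega_j=\min\{1,\nu_j\}$ and $\omega^\kappa=\prod_j\omega_j^{\kappa_j}$.

**A moment inequality.** We claim that for $B=3q^2$ and $1\le k\le q$,
$$\Big\|\sum_{|\kappa|=k}a_\kappa\,\omega^{\kappa/2}\chi_\kappa(Y)\Big\|_q\le B^k\Big(\sum_\kappa a_\kappa^2\Big)^{1/2}.\tag{8}$$
First consider one coordinate, with mean $\nu$. For complex $s$ with $|s|=R:=1/(q\max\{1,\sqrt\nu\})$,
$$\mathbb E\big|(1+s)^Ye^{-s\nu}\big|^q=\exp\big(\nu(|1+s|^q-1-q\operatorname{Re}s)\big)\le\exp(\nu q^2R^2)\le e.$$
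Here we expanded $(1+s)^{q/2}(1+\bar s)^{q/2}$ and used $(1+R)^q-1-qR\le q^2R^2$.

Cauchy's integral formula now gives $\omega^{i/2}\|\chi_i\|_q\le2\sqrt{i!}\,q^i$. Hence
$$q\,2^i\omega^i\|\chi_i\|_q^2\le B^{2i}\qquad(1\le i\le q).$$
Write a polynomial in several coordinates as $p=p_0+\sum_{i\ge1}p_i\chi_i(Y_1)$, where the $p_i$ do not involve $Y_1$. By (6), the triangle inequality and Cauchy–Schwarz,
$$\|p\|_q^2\le\|p_0\|_q^2+\sum_{i\ge1}q\,2^i\|\chi_i\|_q^2\|p_i\|_q^2.$$
Induction on the number of coordinates proves (8).

**Low degrees.** Expand $F=\sum_\kappa\hat F_\kappa\chi_\kappa(Y)$. By (7),
$$\mathbb E[F\mid N]-\mu=\sum_{\kappa\ne0}\hat F_\kappa\Big(\prod_j\rho_j^{\kappa_j/2}\Big)\chi_\kappa(N).\tag{9}$$
Call $j$ *common* if $\rho_j\le\rho\omega_j$. For $1\le k\le q$, let $\mathcal K_k$ be the set of multi-indices of degree $k$ supported on common coordinates. Let $G_k$ be their contribution to (9), and let $s_k^2=\sum_{\kappa\in\mathcal K_k}\omega^\kappa\hat F_\kappa^2$. By Hölder's inequality and (8),
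$$s_k^2=\mathbb E\Big[F\sum_{\kappa\in\mathcal K_k}\hat F_\kappa\omega^\kappa\chi_\kappa(Y)\Big]\le\mu^{1-1/q}B^ks_k.$$
Since $\mu^{1-1/q}\le e(\mu+\delta)$, we get $s_k\le e(\mu+\delta)B^k$.

For a common $j$, the mean of $N_j$ is at least $1$. Applying (8) to $N$, with all weights equal to $1$, gives
$$\|G_k\|_q\le B^k\rho^{k/2}s_k\le e(\mu+\delta)(9\beta/140)^k.$$
Thus $\|\sum_kG_k\|_q\le\beta(\mu+\delta)/e$. By Markov's inequality, $|\sum_kG_k|\le\beta\mu+\delta$ except with probability $e^{-q}=\delta$.

**The remainder.** Every other multi-index in (9) has degree above $q$ or involves a coordinate that is not common. In both cases $\prod_j\rho_j^{\kappa_j}\le\delta^3$. By orthonormality, the sum of these terms has second moment at most $\delta^3$. It therefore exceeds $\delta$ in absolute value with probability at most $\delta$. ∎

**Lemma 10.** *If $H\ge A$, there is a chain of codes with $\Gamma^2\le CS^2A\log(2+L/S)$.*

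*Proof.* For each $0<\epsilon\le1/2$, we construct a code on a set $Z$, and for each $f\in\mathcal F$ an estimator $\hat f:Z\to[0,1]$, such that for every $\pi$,
$$\|\hat f-f(\pi)\|_2\le4\epsilon,\qquad\log|Z|\le CSA\big(S\log(2+L/S)+\log(1/\epsilon)\big).\tag{10}$$

This is enough. Let $\hat f_k$ be the estimator for $\epsilon=2^{-k}$, and let $\hat f_0=0$, with a trivial code. Let $\phi_k$ record independent codewords for levels $k$ and $k-1$, and put $g_k=\hat f_k-\hat f_{k-1}$. Then (2) holds with $\epsilon_k=12\cdot2^{-k}$ and $h_k=CSA(S\log(2+L/S)+k)$. Summing over $k$ proves the lemma.

**Parameters.** Let $n=\lceil2H/(A\epsilon)\rceil$, take $\Lambda$ from Lemma 8, and put $\beta=\epsilon/(3\Lambda)$. Let $q$ be the least even integer with $\delta=e^{-q}\le\epsilon^2/(16nS^2)$. Take $\rho$ from Lemma 9.

**The code.** Put $\nu_{x,a}=8SA\,\pi(a|x)$. Let $j_{x,a}$ be the least $j\in\{0,\dots,3q\}$ with $e^{-j}\le\nu_{x,a}$, or $3q$ if there is none. The numbers $\rho_{x,a}=\rho e^{-j_{x,a}}$ satisfy the hypothesis of Lemma 9.

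Draw independent counts $N_{x,a}\sim\mathrm{Poisson}(\nu_{x,a}/\rho_{x,a})$. Each mean is at most $(\nu_{x,a}+e)/\rho$, so the expected total count is at most $10S^2A/\rho$.

The codeword is the list of all pairs $(j_{x,a},N_{x,a})$. If the total count exceeds $M=10S^2A/(\rho\epsilon^2)$, we output a failure symbol instead. This has probability at most $\epsilon^2$. The number of codewords is at most $1+(3q+1)^{SA}\binom{\lfloor M\rfloor+SA}{SA}$, so
$$\log|Z|\le CSA\log(qS\Lambda/\epsilon).$$
We have $\log n\le L+\log(3/\epsilon)$ and $q\le C\log(nS)$. Moreover,
$$S\log\big(2+(\log n)/S\big)\le S\log(2+L/S)+\log(3/\epsilon).$$
Together with the bound on $\Lambda$, these give the size bound in (10).

**Reduction to blocks.** Let $f=c_t\in\mathcal F$. Regard $\ell_t(x,a)$ as the probability of a final transition to an accepting state. This makes $f$ a test of length $t$.

If $t\le nA$, pad the test to length $nA$. Otherwise keep its last $nA$ models and start from $x_1$. By A1, this changes its value by at most $\gamma^{nA-1}\le e^{-1/\epsilon}\le\epsilon$.

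Divide the resulting test into $n$ blocks of $A$ steps. Its value is $(P_1\cdots P_nv)(x_1)$, where $P_i$ is the transition matrix of block $i$ under $\pi$.

**Estimating a block.** Fix $i,y,z$. For an array of counts $Y=(Y_{x,a})$, define $F(Y)$ as follows. If some state has total count below $A$, put $F(Y)=0$. Otherwise, arrange the counted actions at each state in an independent uniformly random order. Run block $i$ from $y$, using at step $s$ the $s$th action in the list of the current state. Let $F(Y)$ be the probability of ending at $z$. This function does not depend on $\pi$.

Suppose the $Y_{x,a}$ are independent $\mathrm{Poisson}(\nu_{x,a})$ variables. The total at each state is $\mathrm{Poisson}(8SA)$, and given the totals, the lists are independent samples from $\pi$. Hence
$$\mathbb EF(Y)=\theta P_i(y,z),\qquad\theta=\mathbb P\big(\mathrm{Poisson}(8SA)\ge A\big)^S.$$
Chebyshev's inequality and a union bound give $\theta\ge1/2$.

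Obtain $Y$ from $N$ by binomial thinning, as in Lemma 9, and put $\hat P_i(y,z)=\mathbb E[F(Y)\mid N]/\theta$. This quantity is determined by the pairs $(j_{x,a},N_{x,a})$. By Lemma 9 and a union bound, except with probability $2nS^2\delta\le\epsilon^2$,
$$|\hat P_i-P_i|\le\beta P_i+4\delta\quad\text{entrywise, for all }i.\tag{11}$$

**The estimator.** Choose stochastic matrices $P_i'$ that satisfy (11) in place of the $P_i$, and put $\hat f=(P_1'\cdots P_n'v)(x_1)$. If there are none, or if the codeword is the failure symbol, put $\hat f=0$.

With probability at least $1-2\epsilon^2$, there is no failure and (11) holds. Such matrices then exist, and $|P_i-P_i'|\le\beta(P_i+P_i')+8\delta$. Lemma 8 gives
$$|\hat f-f(\pi)|\le\epsilon+3\beta\Lambda+16\delta nS\le3\epsilon.$$
The mean squared error is therefore at most $11\epsilon^2$, which proves (10). ∎

*Proof of the upper bound in Theorem 1.* The regret never exceeds $T$. If $L\le S$, then $L\le2S\log(1+L/S)$, and Lemma 6 gives a chain with $\Gamma^2\le CD(H)$. If $L>S$, then $H\ge A$ and $\log(2+L/S)\le2\log(1+L/S)$, and Lemma 10 gives the same bound. Theorem 4 completes the proof. ∎

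The following corollary shows how much of the regret is due to randomization by the comparator.

**Corollary 11.** *If the comparison class is the set of deterministic stationary policies, and the learner may play any policy, the minimax regret is $\Theta(\min\{T,\sqrt{HTS\log A}\})$.*

*Proof.* For the upper bound, run the argument of Theorem 4 with $\Pi_0$ equal to this class and with the single code that names the policy. Its cost is $\sqrt{S\log A}$.

For the lower bound, the first construction of Lemma 3 with $r=1$ shatters to depth $S\lfloor\log_2A\rfloor$ using deterministic policies. Lemma 2(ii) also uses only such policies. The case analysis at the end of Section 4 now applies. ∎

In particular, when $A\ge H^2$ and $T$ is large, competing with randomized stationary policies costs a factor of order $\sqrt H$ more than competing with deterministic ones.
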